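# Semiglobal rejection of matched disturbances by linear time-invariant controllers under a Lie bracket condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how large the region of attraction of a linear time-invariant regulator can be made for a nonlinear plant with matched disturbances from a neutrally stable linear exosystem. The plant has an arbitrary smooth drift and analytic input vector fields, whose Lie brackets of length at least two span the state space away from the origin. Suppose that the state is measured and has dimension at least three, and that the input fields are independent at the origin. We prove that a linear time-invariant controller started at rest achieves semiglobal exponential regulation if and only if the linearization is stabilizable. Partial measurements suffice under observability, nondegeneracy and minimum-phase conditions, provided that the controller starts from a preset state. Single-input counterexamples show that the bracket condition cannot be replaced by stabilizability with nonlinear feedback.

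## I. Introduction

In output regulation, a controller must drive an output to zero despite signals produced by an exosystem. The internal model principle settles the linear problem [2] and underlies the local nonlinear theory [3], [4]. Kieboom, Bartzioka and Jafarian [1] considered matched disturbances and posed a regional problem: given a compact set of initial conditions, is there a linear time-invariant (LTI) controller that regulates the plant from that whole set? For single-input plants with a finite-dimensional Koopman representation, they certified an ellipsoid by a matrix inequality. This leaves open whether the restriction to a small region comes from the certificate or from the linearity of the controller.

We show that, for a large class of multi-input plants, linearity imposes no such restriction. The main hypothesis is that the input fields are analytic and that their brackets of length at least two span the state space. Away from the origin, the drift is only required to be smooth. If $K_0(s)$ is a local regulator, the new controller is

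$$K(s)=K_0(s)+\sum_{j=1}^N\frac{s\,\Delta_j}{1+\mu_js},\qquad \sum_{j=1}^N\Delta_j=0,\qquad 0<\mu_1\ll\dots\ll\mu_N. \tag{1}$$

Under a condition on the measurements (Assumption 2), these washout filters make any compact set of plant states attracted. The filters start at rest if the state is measured, and from a preset state otherwise. In particular, almost every bilinear system with $n\ge3$ states and $2\le m\le n$ inputs can be regulated semiglobally by LTI dynamic state feedback.

The mechanism is as follows. For $\mu_j\ll t\ll\mu_{j+1}$, the integral of the added input is close to $(\Delta_1+\dots+\Delta_j)y(t)$. In logarithmic time, the controller therefore acts as a gain that travels around a closed path. Since the input fields do not commute, the state does not return to its starting point. We prove that a single path sends a whole ball into any given neighborhood of the origin.

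The earlier results known to us on large regions of attraction with LTI control rely on special structure, such as triangular or minimum-phase forms [5], [6] or linear dynamics with saturation [7]. Recent semiglobal results for state-affine and more general systems use nonlinear hybrid controllers [8], [9]. Recent Koopman designs feed back a nonlinear dictionary [10]. Luo and Miller [11] obtain adaptive behavior from a linear controller, but theirs is periodic and the plant is linear. Here the controller is both linear and time-invariant, and no normal form or growth bound is assumed.

Several ideas are borrowed. The path dependence of impulsive inputs is treated in [12], and the relation between curvature and holonomy in [13]. Control of whole sets of states is studied in [14], [15], with nonlinear feedback or open-loop inputs. Searching for a module inside a Lie algebra of vector fields follows the strategy of [16]. The passage to fast filters is a Tikhonov-type argument [17].

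Section II formulates the problem. Section III contains the main results, Section IV gives examples and counterexamples, and Section V concludes.

## II. Preliminaries and Problem Formulation

### A. Linear Regulators

Consider the plant and exosystem

$$\dot x=f(x)+g(x)(u+v),\qquad y=h(x),\qquad \dot w=Sw,\qquad v=Ew, \tag{2}$$

with $x\in\mathbb R^n$, $u,v\in\mathbb R^m$ and $y\in\mathbb R^l$. The map $f$ is smooth, $g=[g_1,\dots,g_m]$ and $h$ are real analytic, and $f(0)=0$, $h(0)=0$. We assume $S^T=-S$. After discarding the unobservable part of the exosystem, $(E,S)$ is observable. Let $A=df(0)$, $B=g(0)$ and $C=dh(0)$.

The LTI controller

$$\dot\xi=F\xi+Gy,\qquad u=H\xi+\Gamma y \tag{3}$$

is called a *regulator* if some matrix $\Sigma$ satisfies $\Sigma S=F\Sigma$ and $H\Sigma+E=0$, and

$$A_c=\begin{bmatrix}A+B\Gamma C&BH\\ GC&F\end{bmatrix}$$

is Hurwitz. As in [1], the closed loop is then autonomous in the coordinates $(x,\xi-\Sigma w)$, and its origin is locally exponentially stable.

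A regulator with initial state $\xi^0$ *covers* $\mathcal X\times\mathcal W$ if $(x,\xi^0-\Sigma w)$ lies in the region of attraction for all $x\in\mathcal X$ and $w\in\mathcal W$. From these initial conditions, $x$, $y$ and $u+v$ decay exponentially. The regulator starts *at rest* if $\xi^0=0$.

### B. Lie Brackets and Flows

We write $Y\varphi$ for the derivative of a function $\varphi$ along a vector field $Y$, that is, for the Koopman generator of $Y$ applied to $\varphi$. We set $[Y,Z]=YZ-ZY$. Two standard facts are used.

**(F1)** [18] Suppose that a finite-dimensional space of analytic vector fields generates a Lie algebra of full rank at $p$. Then, for some $k$, the map $(Z_1,\dots,Z_k)\mapsto\exp Z_k\circ\dots\circ\exp Z_1(p)$ is a submersion at points arbitrarily close to zero.

**(F2)** [19] Let $Y=[Z_1,[\dots,[Z_{k-1},Z_k]]]$ with $k\ge2$. The corresponding nested commutator of flows, at time $t^{1/k}$, equals $\mathrm{id}+tY+o(t)$ uniformly on compact sets as $t\downarrow0$. Each flow occurs in it equally often forward and backward.

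### C. Problem Formulation

**Problem 1 (Semiglobal linear regulation).** For arbitrary compact sets $\mathcal X$ and $\mathcal W$, find a regulator that covers $\mathcal X\times\mathcal W$. Its order may depend on these sets.

**Assumption 1.** At every $x\neq0$, the brackets of $g_1,\dots,g_m$ of length at least two span $\mathbb R^n$.

This forces $m\ge2$. For a plant with a finite bilinear Koopman representation containing the state, it is a rank condition on finitely many affine vector fields of the lifted model.

**Assumption 2.** One of the following holds.

- **(S)** $y=x$, $n\ge3$ and $\operatorname{rank}B\ge2$.
- **(O)** The observables $g_{i_1}\cdots g_{i_k}h$, $k\ge0$, separate the points of $\mathbb R^n$, and some $[g_i,g_j]h$ is not constant.

Put $\bar h(x)=x$ in case (S), and $\bar h(x)=(1,h(x))$ in case (O). In both cases $\bar h(x)\ne0$ for $x\ne0$.

## III. Semiglobal Matched Input Disturbance Rejection

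We first study the motion caused by a varying gain, and then reproduce that motion with time-invariant filters. Assumptions 1 and 2 are in force in Subsections A–C.

### A. Motion along a path of gains

Fix $R>0$ and let $O=\{|x|<R+2\}$. Choose $\delta>0$ such that $2\delta\|g\|\|d\bar h\|<1$ and $2\delta\|g\||\bar h|<1$ on the closure of $O$. For a matrix gain $\kappa$ with $\|\kappa\|<\delta$, the equation $\dot x=g(x)\frac{d}{dt}(\kappa\bar h(x))$ is equivalent to

$$\dot x=g^\kappa(x)\,\dot\kappa\,\bar h(x),\qquad g^\kappa=(I-g\kappa\,d\bar h)^{-1}g. \tag{4}$$

On the connected set $\mathcal U=O\times\{\|\kappa\|<\delta\}$, define the analytic vector fields

$$D_\Delta=\partial_\Delta+g^\kappa\Delta\bar h,$$

where $\partial_\Delta$ differentiates in $\kappa$ along the constant matrix $\Delta$. Let $\mathfrak l$ be the Lie algebra they generate, and let $\mathfrak h=[\mathfrak l,\mathfrak l]$. The elements of $\mathfrak h$ are *vertical*: they have no $\kappa$-component.

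A *path* is a sequence $\alpha=(\Delta_1,\dots,\Delta_k)$. Its length is $\sum\|\Delta_i\|$, and it is *closed* if $\sum\Delta_i=0$. Write

$$\Theta_\alpha=\exp D_{\Delta_k}\circ\dots\circ\exp D_{\Delta_1},\qquad \Theta_\alpha(x,0)=(P_\alpha(x),\kappa_\alpha).$$

By the choice of $\delta$, this is defined for $|x|\le R+1$ whenever the length is less than $\delta$.

A path is *short* if its length is less than $\delta/3$. The short paths with $k$ steps form a convex open set, and zero steps can be appended freely. This gives the following principle.

$(*)$ If finitely many analytic functions of $\alpha$ are each nonzero on some short path, then they are all nonzero on a common short path.

For $b\in\mathbb R^m$, let $g_b$ be the vertical field $g^\kappa b$.

**Lemma 1.** *For all $b,c\in\mathbb R^m$ and every quadratic form $q$, we have $q(\bar h)[g_b,g_c]\in\mathfrak h$. If $0<|a|\le R$, then $\mathfrak h$ spans the vertical space at $(a,0)$. Consequently, an analytic function on $\mathcal U$ that vanishes at $\Theta_\alpha(a,0)$ for all short $\alpha$ is identically zero.*

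*Proof.* Let $\varphi,\psi$ be linear combinations of the components of $\bar h$. Let $D_{b,\varphi}$ be the field $D_\Delta$ for the rank-one matrix with $\Delta\bar h=b\varphi$. These fields span all $D_\Delta$. Since $\partial_\Delta g^\kappa=g^\kappa\Delta\,d\bar h\,g^\kappa$,

$$\partial_\Delta g_c=(g_c\varphi)\,g_b. \tag{5}$$

Hence

$$[D_{b,\varphi},g_c]=\varphi[g_b,g_c],\qquad [D_{b,\varphi},D_{c,\psi}]=\varphi\psi[g_b,g_c]. \tag{6}$$

This proves the first claim.

Let $\mathcal D_k$ be the module over the analytic functions generated by the brackets of the $g_b$ of lengths $2,\dots,k$, with $\mathcal D_1=0$. By (6), the Jacobi identity and induction, every bracket $Y$ of length $k$ satisfies

$$[D_{b,\varphi},Y]\equiv\varphi[g_b,Y]\pmod{\mathcal D_k}.$$

A second induction gives, for $k\ge2$,

$$[D_{b_1,\varphi},[\dots,D_{b_k,\varphi}]]\equiv\varphi^k[g_{b_1},[\dots,g_{b_k}]]\pmod{\mathcal D_{k-1}}.$$

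Choose $\varphi$ with $\varphi(a)\ne0$. The second claim then follows from Assumption 1. Thus $\mathfrak l$ has full rank at $(a,0)$. By (F1), the points $\Theta_\alpha(a,0)$ contain an open set, which gives the last claim. ∎

**Lemma 2.** *Let $0<|a|,|a'|\le R$. Suppose that $\bar h(P_\alpha a)$ and $\bar h(P_\alpha a')$ are parallel for every short $\alpha$. Then either $a'=a$, or case (S) holds, $g$ is even and $a'=-a$.*

*Proof.* In case (O), the two vectors have first component one, so they are equal. Gains that act only on this component turn (4) into $\dot x=g(x)u$ with arbitrary small piecewise constant $u$. Differentiating with respect to the steps shows that all observables in (O) agree at $a$ and $a'$. Hence $a=a'$.

In case (S), $P_\alpha$ is injective and fixes the origin. Thus $P_\alpha a'=\lambda x$, where $x=P_\alpha a\ne0$ and $\lambda\neq0$ depends analytically on $\alpha$. Put $\theta=\kappa_\alpha x$ and $\Omega=g(\lambda x)-g(x)$.

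Prolong $\alpha$ in an arbitrary direction. Then $\dot x=g(x)\dot\theta$, where $\dot\theta=(I-\kappa g(x))^{-1}\dot\kappa x$ can be any vector in $\mathbb R^m$. The same equation for the solution $\lambda x$ yields

$$\lambda\,\Omega\,\dot\theta=\dot\lambda\,\big(x-g(\lambda x)\theta\big). \tag{7}$$

So, wherever $\Omega\ne0$, its range is a line containing $x-g(\lambda x)\theta$. Adding $\Omega\theta$ shows that this line is spanned by $x-g(x)\theta=(I-g(x)\kappa)x\ne0$.

Suppose that $\Omega\ne0$ for some short path. By (S), the matrix $[x,\ g(x)]$ has rank at least three at some points near the origin. By Lemma 1, (F1) and $(*)$, there is a short path at which $\Omega\ne0$, this rank is at least three, and $\alpha\mapsto(x,\theta)$ is a submersion.

Vary $\alpha$ along a local section on which $x$ is fixed and $\theta$ ranges over an open set. The map $\theta\mapsto\mathbb R\,(x-g(x)\theta)$ into projective space has rank $\operatorname{rank}[x,\ g(x)]-1\ge2$. But this line is the range of $g(\lambda x)-g(x)$, so the map factors through the scalar $\lambda$. This is a contradiction.

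Therefore $\Omega=0$ on all short paths. Since $x-g(\lambda x)\theta=(I-g(\lambda x)\kappa)x\ne0$, equation (7) shows that $\lambda$ is constant. By Lemma 1, $g(\lambda x)\equiv g(x)$. If $|\lambda|\neq1$, iteration gives $g\equiv g(0)$, contrary to Assumption 1. Hence $\lambda=1$, or $\lambda=-1$ and $g$ is even. ∎

### B. A closed path that contracts a ball

**Proposition 1.** *Let $0<2r<R$. There is a closed path along which every solution of (4) with $|x(0)|\le R$ and $\kappa(0)=0$ stays in $\mathcal U$ and ends in $\{|x|\le2r\}$.*

*Proof.* Let $Q=\{r\le|x|\le R\}$ and $V(x)=|x|^2$.

*Step 1: a nondegenerate bracket.* We claim that there are linear combinations $\varphi,\psi$ of the components of $\bar h$, and a field $X=[g_b,g_c]$, such that the form $\omega=\varphi\,d\psi-\psi\,d\varphi$ satisfies $\partial_x\,\omega(X)\not\equiv0$.

In case (O), take $\varphi=1$ and a suitable component $\psi$ of $h$.

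In case (S), $\omega(X)$ vanishes at $x=0$, so it suffices to find $X$ that is not everywhere parallel to $x$. Choose $b,c$ with $Bb\ne0$ and $X\not\equiv0$ at $\kappa=0$. By (5), with $\Delta\bar h=b\varphi$,

$$\partial_\Delta X=(g_b\varphi)X+(X\varphi)g_b.$$

If $X$ were parallel to $x$ on $\mathcal U$, then so would be $(X\varphi)g_b$ for all $\varphi$. By analyticity, $g(x)b$ would be parallel to $x$ everywhere. This forces $Bb=0$, so the claim holds.

Fix this $\omega$, and call $X=[g_b,g_c]$ *good* if $\partial_x\,\omega(X)\not\equiv0$. By bilinearity the good pairs $(b,c)$ are dense, so the good fields span all $[g_b,g_c]$ over $\mathbb R$.

*Step 2: an algebra of multipliers.* For functions $\varphi_1,\varphi_2$ with product $p$, any field $Z$, and $W=[X,Z]$, direct expansion gives

$$\begin{aligned}&[\varphi_1X,[\varphi_2X,Z]]+[\varphi_2X,[\varphi_1X,Z]]\\&\quad=2p[X,W]+(Xp)W-(Wp+XZp)X+2(X\varphi_1\,Z\varphi_2+X\varphi_2\,Z\varphi_1)X.\end{aligned}$$

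The pairs $(\varphi\psi,\varphi\psi)$ and $(\varphi^2,\psi^2)$ have the same product. Subtracting the two identities gives

$$\begin{aligned}&2[\varphi\psi X,[\varphi\psi X,Z]]-[\varphi^2X,[\psi^2X,Z]]-[\psi^2X,[\varphi^2X,Z]]\\&\quad=4\,\omega(X)\,\omega(Z)\,X.\end{aligned} \tag{8}$$

By Lemma 1, the operator $T_XZ=\omega(X)\omega(Z)X$ therefore preserves $\mathfrak h$.

For a good $X$, define the following sets of analytic functions on $\mathcal U$:

$$\mathcal N=\{\nu:\nu X\in\mathfrak h\},\qquad \mathcal M=\{\rho:\rho\,\mathcal N\subseteq\mathcal N\}.$$

The space $\mathcal N$ contains every $q(\bar h)$, and $\mathcal M$ is an algebra containing the constants. It has four further properties.

(a) *$\rho_0=\omega(X)^2$ belongs to $\mathcal M$.* Indeed, $T_X(\nu X)=\rho_0\nu X$.

(b) *If $\rho\in\mathcal M$ and $Z\in\mathfrak l$, then $\rho_0Z\rho\in\mathcal M$.* The operator $\mathcal L\nu=\rho_0Z\nu+\omega(X)\omega([Z,X])\nu$ preserves $\mathcal N$, because $T_X[Z,\nu X]=(\mathcal L\nu)X$. Moreover, $\mathcal L(\rho\nu)-\rho\mathcal L\nu=\rho_0(Z\rho)\nu$.

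(c) *If $\rho\in\mathcal M$ and $\nu_1\in\mathcal N$, then $\nu_1X\rho\in\mathcal M$.* This follows from

$$[\nu_1X,\rho\nu X]-[\rho\nu_1X,\nu X]=2\nu_1\nu(X\rho)X.$$

(d) *Some $\rho_1\in\mathcal M$ has $X\rho_1\not\equiv0$.* Suppose not. Let $\mathfrak n$ be the set of analytic fields that annihilate $\mathcal M$, so that $X\in\mathfrak n$. For $Y\in\mathfrak n$, $Z\in\mathfrak l$ and $\rho\in\mathcal M$, properties (a) and (b) give $0=Y(\rho_0Z\rho)=\rho_0YZ\rho$. Thus $[\mathfrak l,\mathfrak n]\subseteq\mathfrak n$.

By (8), $\mathfrak n$ contains $T_{X'}X=\omega(X')\omega(X)X'$ for each good $X'$. By analyticity it contains $X'$ itself. It therefore contains all $\varphi_1\varphi_2[g_b,g_c]$, and by (6) all of $\mathfrak h$. Lemma 1 now shows that $\rho_0$ is independent of $x$, which is impossible for a good $X$.

*Step 3: the multipliers separate points.* Let $a,a'\in Q$ and let $\alpha$ be short. Suppose that all elements of $\mathcal M$ agree at $p=\Theta_\alpha(a,0)$ and $p'=\Theta_\alpha(a',0)$, and that $\rho_0(p)\ne0$. We show that Lemma 2 applies to $a,a'$.

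By (b), the algebra $\mathcal M[1/\rho_0]$ is invariant under every $D_\Delta$. Its elements agree at $p$ and $p'$. Hence, for $\rho\in\mathcal M$, the function

$$\beta\mapsto\rho(\Theta_\beta p)-\rho(\Theta_\beta p')$$

has zero Taylor series at $\beta=0$. It therefore vanishes on all paths of length less than $2\delta/3$. Let $\beta$ retrace $\alpha$ backward and then follow a short path $\gamma$. We find that all elements of $\mathcal M$ agree at $\Theta_\gamma(a,0)$ and $\Theta_\gamma(a',0)$.

Apply this to $q(\bar h)X\rho_1$, using (c), with $q$ the square of a linear form that vanishes on $\bar h(P_\gamma a')$. It follows that

$$(X\rho_1)(\Theta_\gamma(a,0))\cdot\big(\bar h(P_\gamma a)\wedge\bar h(P_\gamma a')\big)=0$$

for every short $\gamma$. The first factor is not identically zero, by (d) and Lemma 1. By $(*)$ the second factor vanishes identically, as required.

*Step 4: a field that decreases $V$.* For a vertical field $Y$ and a short path $\alpha$, define the pullback

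$$Y_\alpha(x)=dP_\alpha(x)^{-1}\,Y(\Theta_\alpha(x,0)).$$

Fix $a\in Q$. There are a good $X$ and a short $\alpha$ with $X_\alpha V(a)\neq0$. Otherwise (6) would give $[D_\Delta,D_{\Delta'}]_\alpha V(a)=0$ for all $\Delta,\Delta'$ and all short $\alpha$. Derivatives in $\alpha$ at zero produce all iterated brackets of the $D_\Delta$, so Lemma 1 would give $dV(a)=0$, which is false.

By Lemma 1 and $(*)$, we can also arrange $\rho_0(\Theta_\alpha(a,0))\ne0$. Replacing $X$ by $-X$ if necessary, assume $X_\alpha V(a)<0$. If case (S) holds and $g$ is even, then $P_\alpha$ and $X$ are odd in $x$, so also $X_\alpha V(-a)<0$.

By Step 3 and Lemma 2, the functions $\rho\circ\Theta_\alpha(\cdot,0)$, $\rho\in\mathcal M$, separate $a$ from every point of the compact set

$$Q'=\{x\in Q:X_\alpha V(x)\ge0\}.$$

A scaled finite sum of squares gives $\rho\in\mathcal M$ for which this function is zero at $a$ and at least one on $Q'$. Let $\chi(s)=\max(1-s,0)$ and

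$$Z^a=\big(\chi(\rho)\,|\bar h|^2X\big)_\alpha.$$

Then $Z^aV\le0$ on $Q$, and $Z^aV(a)<0$.

By compactness, a finite sum of such fields decreases $V$ strictly on $Q$. This remains true when $\chi$ is replaced by a sufficiently close polynomial. We obtain a finite sum $Z$ of pullbacks $Y_\alpha$, with $Y\in\mathfrak h$ and $\alpha$ short, such that $ZV\le-2c$ on $Q$ for some $c>0$.

*Step 5: the path.* Splitting terms and absorbing coefficients, we may assume that each $Y$ is a single iterated bracket of fields $D_\Delta$. For each term, follow $\alpha$, then the commutator in (F2), then $\alpha$ backward. For small $t$ this closed path has length less than $\delta$, and it induces $\mathrm{id}+tY_\alpha+o(t)$ on $\{|x|\le R+1\}$.

Concatenating these paths induces $\Phi=\mathrm{id}+tZ+o(t)$ on $\{|x|\le R\}$. Fix $t$ so small that $V\circ\Phi\le V-ct$ on $Q$, and $|\Phi(x)|\le2r$ for $|x|\le r$. Then $\Phi$ maps each of the balls of radii $R$ and $2r$ into itself. Its $k$-th iterate maps the first ball into the second once $k>R^2/(ct)$. ∎

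### C. Realization by time-invariant filters

The next lemma describes what happens when an ideal derivative is replaced by a washout filter. Let $F_1(x,\eta)$, $F_2(x,\eta)$ and $\Lambda(x)$ be smooth for $x\in O$, with $\|d\bar h\,\Lambda\|\le\frac12$. Consider

$$\dot x=F_1+\Lambda\dot\zeta,\qquad\dot\eta=F_2,\qquad\mu\dot\zeta=\bar h(x)-\zeta, \tag{9}$$

the reduced system

$$\dot x=(I-\Lambda\,d\bar h)^{-1}F_1,\qquad\dot\eta=F_2, \tag{10}$$

and the layer system, in the time $s=t/\mu$,

$$x'=\Lambda e,\qquad e'=-(I-d\bar h\,\Lambda)e,\qquad e(0)=\bar h(x(0)). \tag{11}$$

Along (11), $|e(s)|\le|e(0)|\exp(-s/2)$. So a solution that stays in a compact subset of $O$ converges, and we denote its limit by $\Pi(x(0))$.

**Lemma 3.** *Let $(0,\eta^*)$ be an exponentially stable equilibrium of (10). Let $\mathcal K$ be a compact set of pairs $(x,\eta)$ whose layer solutions stay in a fixed compact subset of $O$, and for which $(\Pi(x),\eta)$ is attracted to this equilibrium. Then, for all small $\mu>0$, the equilibrium $(0,\eta^*,\bar h(0))$ of (9) is exponentially stable and attracts $\mathcal K\times\{0\}$.*

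*Proof.* Put $e=\bar h(x)-\zeta$ and $z=x+\Lambda(I-d\bar h\,\Lambda)^{-1}e$. Then

$$\dot e=d\bar h\,F_1-\mu^{-1}(I-d\bar h\,\Lambda)e. \tag{12}$$

The terms linear in $e/\mu$ cancel in $\dot z$. Thus, on compact sets and for small $|e|$, the pair $(z,\eta)$ satisfies (10) up to an error $O(|e|+|e|^2/\mu)$.

Let $p=(z,\eta-\eta^*)$. Take a positive definite quadratic form $U(p)$ with $\dot U\le-|p|^2$ along (10) near the equilibrium. Near the equilibrium of (9),

$$\tfrac{d}{dt}(U+|e|^2)\le-|p|^2-\mu^{-1}|e|^2+c\big(|p||e|+|e|^2+\mu^{-1}|p||e|^2\big),$$

with $c$ independent of $\mu$. For small $\mu$ this proves exponential stability, and gives an attracted neighborhood $\mathcal V$ that does not depend on $\mu$.

The map $\Pi$ is continuous, being a uniform limit. Hence the solutions of (10) from $(\Pi(x),\eta)$, with $(x,\eta)\in\mathcal K$, stay in a compact set. At a common time $T$, together with $e=0$, they lie in a compact subset of the interior of $\mathcal V$.

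Fix a large $s_0$. On $0\le s\le s_0$, the solution of (9) converges to the layer solution as $\mu\to0$, uniformly on $\mathcal K$. So at $t_0=\mu s_0$, the point $(z,\eta,e)$ is within $O(\exp(-s_0/2))+o(1)$ of $(\Pi(x(0)),\eta(0),0)$.

As long as the solution stays in a fixed small tube around the reduced solution, (12) gives

$$|e(t)|\le|e(t_0)|\exp\!\big(-(t-t_0)/(2\mu)\big)+O(\mu).$$

The integral of $|e|+|e|^2/\mu$ from $t_0$ up to time $t_0+T$ is then $O(\exp(-s_0))+o(1)$. Choose first $s_0$ large and then $\mu$ small. By Gronwall's inequality, the solution stays in the tube and lies in $\mathcal V$ at time $t_0+T$. ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $\mathcal W$ be compact, and suppose that the regulator (3) covers $\{0\}\times\mathcal W$. For every compact $\mathcal X\subset\mathbb R^n$, there are matrices $\Delta_1,\dots,\Delta_N$ with sum zero, and constants $\mu_j>0$, such that*

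$$\begin{aligned}\dot\xi&=F\xi+Gy,\qquad\mu_j\dot\zeta_j=\bar h(x)-\zeta_j,\qquad\zeta_j(0)=0,\\u&=H\xi+\Gamma y+\sum_{j=1}^N\mu_j^{-1}\Delta_j(\bar h(x)-\zeta_j)\end{aligned} \tag{13}$$

*is a regulator that covers $\mathcal X\times\mathcal W$.*

In case (S), this is the controller (1) with its filters at rest. In case (O), subtracting one from the first component of each $\zeta_j$ puts (13) in the form (3). Its initial state is then nonzero, but independent of $x(0)$ and $w(0)$.

*Proof.* We use the coordinate $\tilde\xi=\xi-\Sigma w$, whose initial values form a compact set $\Xi$. For some $r>0$, the given regulator attracts $\{|x|\le3r\}\times\Xi$. Choose $R>3r$ so that the ball $\mathcal X_0=\{|x|\le R\}$ contains $\mathcal X$ and the $x$-components of all these solutions.

Subdivide the path of Proposition 1 into small steps $\Delta_1,\dots,\Delta_N$. Put $\kappa_j=\Delta_1+\dots+\Delta_j$, so that $\kappa_0=\kappa_N=0$. Let $\Pi_j$ be the limit map of (11) for $\Lambda_j=g^{\kappa_{j-1}}\Delta_j$. For small steps, $\|d\bar h\,\Lambda_j\|\le\frac12$.

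Along (11), $x$ moves by $O(\|\Delta_j\|)$. Also $(\bar h(x)-e)'=e$, so $\int_0^\infty e\,ds=\bar h(\Pi_j(x(0)))$. Therefore, uniformly on compact subsets of $O$,

$$\Pi_j(x)=x+g^{\kappa_{j-1}}(x)\Delta_j\bar h(x)+O(\|\Delta_j\|^2).$$

This is an Euler step for (4), up to a second-order error. For a fine subdivision, the compact sets $\mathcal X_j=\Pi_j(\mathcal X_{j-1})$ and the associated layer solutions thus stay in a compact subset of $O$. Moreover, $\mathcal X_N\subseteq\{|x|\le3r\}$.

Let $\mathcal S_j$ be the closed loop, for $x\in O$, with states $x,\tilde\xi,\zeta_{j+1},\dots,\zeta_N$ and input

$$u=H\xi+\Gamma y+\sum_{i>j}\Delta_i\dot\zeta_i+\kappa_j\tfrac{d}{dt}\bar h(x).$$

It is well posed because $I-g\kappa_jd\bar h$ is invertible. The system $\mathcal S_N$ is the original closed loop, and $\mathcal S_0$ is the closed loop with (13). Since

$$(I-g\kappa_{j-1}d\bar h)(I-\Lambda_jd\bar h)=I-g\kappa_jd\bar h,$$

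the systems $\mathcal S_{j-1}$ and $\mathcal S_j$ have the forms (9) and (10), with $\zeta=\zeta_j$ and $\mu=\mu_j$.

The equilibrium of $\mathcal S_N$ is exponentially stable and attracts $\mathcal X_N\times\Xi$. Suppose that $\mu_N,\dots,\mu_{j+1}$ have been fixed so that $\mathcal S_j$ has these properties for $\mathcal X_j\times\Xi\times\{0\}$. By Lemma 3, for small $\mu_j$ the system $\mathcal S_{j-1}$ has them for $\mathcal X_{j-1}\times\Xi\times\{0\}$. Downward induction gives the result for $\mathcal S_0$. The internal model equations hold with $\Sigma$ extended by zero rows. ∎

### D. Disturbances of arbitrary amplitude

Every regulator at rest covers $\{0\}\times\mathcal W$ when $\mathcal W$ is a small ball. The following lemma, proved in the Appendix, handles large $\mathcal W$.

**Lemma 4.** *Suppose that $(A,B)$ is stabilizable, $\operatorname{rank}CB=m$, and $\begin{bmatrix}A-sI&B\\C&0\end{bmatrix}$ has full column rank for $\operatorname{Re}s\ge0$. Then, for every compact $\mathcal W$, some regulator at rest covers $\{0\}\times\mathcal W$.*

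**Corollary 1.** *Let Assumption 1 hold.*

1. *If $y=x$, $n\ge3$ and $\operatorname{rank}B=m$, then Problem 1 is solvable with regulators at rest if and only if $(A,B)$ is stabilizable.*
2. *If (O) and the hypotheses of Lemma 4 hold, then Problem 1 is solvable with regulators started from a preset state.*

*Proof.* Combine Lemma 4 and Theorem 1. For $C=I$, both rank conditions in Lemma 4 reduce to $\operatorname{rank}B=m$. Conversely, $A_c$ can be Hurwitz only if $(A,B)$ is stabilizable. ∎

**Corollary 2.** *Let $n\ge3$ and $2\le m\le n$. For all matrices outside a proper algebraic set, Problem 1 is solvable with regulators at rest for the bilinear system*

$$\dot x=Ax+\sum_{i=1}^m(B_i+N_ix)(u_i+v_i),\qquad y=x.$$

*Proof.* Generically, $(A,B)$ is controllable and $\operatorname{rank}B=m$. If $g_1,g_2$ generate all affine vector fields, their derived algebra contains the constant fields, so Assumption 1 holds. Generation is guaranteed by the nonvanishing of a determinant that is polynomial in the data. One example therefore suffices.

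Take $g_1=\sum_i3^ix_i\partial_i$ and $g_2=\sum_i\partial_i+\sum_{i\ne j}x_j\partial_i$. The summands of $g_2$ are eigenvectors of $\operatorname{ad}g_1$, with the distinct eigenvalues $-3^i$ and $3^j-3^i$. So each summand lies in the generated algebra. The summands generate all affine fields of zero trace, and $g_1$ has nonzero trace. ∎

### Controller synthesis

The design has three stages. First choose a local regulator, which fixes $r$ and $R$. Next choose the gains $\Delta_j$, which depend only on $g,h,r,R$. Finally choose the time constants, from the slowest to the fastest.

These are existence results. They give no bound on the order $N$ or on the sensitivity to measurement noise, and the input is large during the initial transient. The preset state in case (O) cannot be omitted in general: if $f(a)=0$ and $h(a)=0$ for some $a\ne0$, a controller at rest leaves the undisturbed plant at $a$.

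## IV. Examples

Let $n=3$ and $g_i(x)=e_i+e_i\times x$ for $i=1,2$. The fields $Y(c,b)=cb+b\times x$ satisfy

$$[Y(c,b),Y(c',b')]=-Y(c+c',\,b\times b').$$

Hence the brackets of lengths two to five span all constant fields, and Assumption 1 holds. Corollary 1 applies with $y=x$ for every smooth drift with a stabilizable linearization, including drifts with finite escape times. The flows of $g_1,g_2$ are rigid motions, so the contraction in Proposition 1 is entirely due to feedback.

With one input, Assumption 1 fails, and the conclusion can fail as well, even for $v=0$.

**Proposition 2.**

1. *The plant*
$$\dot x_1=u,\quad\dot x_2=(1+x_1-x_3^3)^2e^{x_2}-1,\quad\dot x_3=-x_3,\quad y=x$$
*has a stabilizable linearization and a smooth globally stabilizing state feedback. No LTI controller at rest keeps all closed-loop solutions from $[-40,40]^3$ bounded.*

2. *The plant*
$$\dot x_1=-x_1+u,\quad\dot x_2=x_2+2x_1+x_1^2,\quad\dot x_3=-2x_3,\quad y=x_2+x_3$$
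*has a bilinear Koopman representation whose linear part is stabilizable and detectable, as assumed in [1]. A smooth state feedback stabilizes it on $\{x_2<1\}$. No LTI controller with a fixed initial state keeps the closed-loop solutions from all three points $0$, $100e_1$, $100e_3$ bounded.*

*Proof.* Suppose that such a controller exists. Choose $\sigma\in[2,3]$ that is not an eigenvalue of $F$, and let hats denote Laplace transforms at $\sigma$. Then

$$\hat u=K(\sigma)\hat y+\gamma, \tag{14}$$

where $\gamma$ depends only on $\xi^0$ and is zero at rest. We also use the following observation. If $\dot p=p-(1+s)^2$ with $p\ge0$ and $p(0)\le1$, then $\int_0^\infty e^{-t}(1+s)^2dt\le1$, and hence $|\hat s|\le2$.

*Part 1.* The linearization is stabilizable by inspection. Put $s=x_1-x_3^3$, so that $\dot s=u+3x_3^3$. The virtual control $s=e^{-x_2}-1$ gives $\dot x_2=e^{-x_2}-1$, and integrator backstepping yields a global stabilizer.

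Let $a=x(0)$ with $a_2\ge0$. The observation, with $p=e^{-x_2}$, and the bound $\dot x_2\ge-1$ give

$$\Big|\hat x_1-\frac{a_3^3}{\sigma+3}\Big|\le2,\qquad\hat x_2\ge\frac{a_2}{\sigma}-1,\qquad\hat x_3=\frac{a_3}{\sigma+1}.$$

Since $\hat u=\sigma\hat x_1-a_1$, equation (14) reads $c_0a_1+\sum_{i=1}^3c_i\hat x_i=0$. Normalize so that $\max_{0\le i\le3}|c_i|=1$ and $c_2\ge0$. Then

$$c_0a_1+\frac{c_2a_2}{\sigma}+\pi(a_3)\le3,\qquad\pi(t)=\frac{c_1t^3}{\sigma+3}+\frac{c_3t}{\sigma+1}.$$

Taking $a$ on the coordinate axes gives $|c_0|<1$, $c_2<1$ and $|\pi|\le3$ on $[-40,40]$. Now $|\pi(40)-2\pi(20)|\le9$ gives $|c_1|<1$, and $|8\pi(20)-\pi(40)|\le27$ gives $|c_3|\le0.9$. This contradicts the normalization.

*Part 2.* The dictionary $(x_1,x_2,x_3,x_1^2)$ gives a bilinear model with eigenvalues $-1,1,-2,-2$. The unstable eigenvalue has left eigenvector $(1,1,0,\frac13)$ and right eigenvector $e_2$, so it is controllable and observable. The state feedback is obtained as in Part 1, in the coordinate $-\log(1-x_2)$.

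Put $p=1-x_2$ and $s=x_1$. Bounded solutions from the three points satisfy $0\le p\le e^t$. Hence $|\hat x_1|\le2$ and $|\hat x_2|\le1$, so that

$$|\hat u+a_1|\le8,\qquad\Big|\hat y-\frac{a_3}{\sigma+2}\Big|\le1.$$

Comparing $0$ with $100e_1$ in (14) gives $|K(\sigma)|\ge42$. Comparing $0$ with $100e_3$ gives $|K(\sigma)|\le16/18$, a contradiction. ∎

## V. Conclusion

Under Assumptions 1 and 2, washout filters extend any local linear regulator to any compact set of plant states. With state measurements, at least three states and independent inputs, this reduces semiglobal rejection of matched disturbances to stabilizability of the linearization. For single-input plants, including plants in the class of [1], LTI control can be strictly more limited. It remains open to characterize the single-input plants that admit semiglobal LTI regulation, and to bound the order and gains that are needed.

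## Appendix

*Proof of Lemma 4.* We combine an unknown-input observer [20] with a high-gain loop and a passive internal model.

Choose $L$ with $LCB=I$, and put $A_0=(I-BLC)A$. The pair $(C,A_0)$ is detectable, since an unobservable eigenvector with $\operatorname{Re}s\ge0$ would violate the rank hypothesis. Choose $J$ and $K_1$ so that $A_0-JC$ and $A+BK_1$ are Hurwitz. The matrix $S-E^TE$ is also Hurwitz, because $S$ is skew-symmetric and $(E,S)$ is observable.

For $k>0$, define $\check x=\xi_1+BLy$, $\varsigma=Ly-\xi_2$, and

$$\begin{aligned}\dot\xi_1&=A_0\check x+J(y-C\check x),&\dot\xi_2&=LC(A+BK_1)\check x,\\\dot\xi_3&=S\xi_3+kE^T\varsigma,&u&=K_1\check x-k\varsigma-E\xi_3.\end{aligned}$$

The internal model equations hold with $\Sigma w=(0,0,w)$. Use the coordinates

$$p=(x,\varepsilon),\quad\varepsilon=x-\check x,\qquad e=w-\xi_3,\qquad d=Ee-k\varsigma+LCA\varepsilon.$$

Then $u+v=K_1x-(K_1+LCA)\varepsilon+d$. Write $\mathcal R$ for terms of order $|p|^2+|p||d|$. For small $p$, we have $\dot\varepsilon=(A_0-JC)\varepsilon+\mathcal R$ and $\dot\varsigma=d+\mathcal R$. Consequently,

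$$\begin{aligned}\dot p&=A_1p+O(|d|)+\mathcal R,\\\dot e&=(S-E^TE)e+O(|p|+|d|),\\\dot d&=-kd+k\mathcal R+O(|p|+|e|+|d|).\end{aligned}$$

All implied constants are independent of $k$. The matrix $A_1$ is block triangular, with Hurwitz diagonal blocks $A+BK_1$ and $A_0-JC$.

Let $P_1$ and $P_2$ solve the Lyapunov equations of $A_1$ and $S-E^TE$ with right-hand side $-I$, and set

$$U=k^{2/3}p^TP_1p+e^TP_2e+|d|^2.$$

The initial values $p=0$, $e=w$, $d=Ew$, with $w\in\mathcal W$, satisfy $U\le c_0$ for a constant independent of $k$. On this sublevel set $k^{1/3}|p|$ is bounded, and Young's inequality gives

$$\dot U\le-\big(1-O(k^{-1/6})\big)\big(k^{2/3}|p|^2+|e|^2+k|d|^2\big).$$

For large $k$, the origin is therefore exponentially stable and attracts the sublevel set. ∎
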